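# The exact range of the equivalence between weak recovery and detection for regular kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel, Sly and Sohn proved that weak recovery and detection have the same threshold in the sparse symmetric stochastic block model. We determine how far this equivalence extends when there are infinitely many labels. We consider sparse random graphs given by a *regular kernel* $W$: a lower semicontinuous, possibly unbounded kernel on a compact metric space, with constant expected degree. As in their theorem, detection is understood along a subsequence.

We prove that the equivalence holds if and only if $W$ is in weak $L^{3/2}$ and has finite triangle and four-cycle densities. Under these conditions the graph is contiguous to the Erdős–Rényi graph throughout the regime below the weak recovery threshold. If one of them fails, counting edges, triangles or four-cycles detects the model at every degree, although the weak recovery threshold is positive.

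Hence the equivalence holds for all square-integrable regular kernels, and we construct examples showing that the exponent $2$ cannot be lowered. For connection probabilities decaying as $\mathrm{distance}^{-\alpha}$ on the $m$-dimensional torus, with $0<\alpha<m$, it holds exactly when $\alpha<2m/3$.

## 1 Introduction

In a sparse random graph with hidden labels, one may try to estimate the labels better than chance (*weak recovery*), or only to tell the graph from an Erdős–Rényi graph (*detection*). The second task looks easier. Mossel, Sly and Sohn [MSS24] showed that for symmetric block models it is not: both become possible at the same average degree $d_*$. Below $d_*$ the two graphs are contiguous, and the likelihood ratio is asymptotically a function of the short cycle counts.

Their proof needs finitely many labels and bounded connection rates. In many network models the label is a position in a continuous space, and the rate blows up at short distances. Such a model is a limit of block models, but contiguity need not pass to the limit. We therefore ask:

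> *For which kernels do weak recovery and detection have the same threshold?*

We answer this question for regular kernels. There are exactly three obstructions, and each is witnessed by a subgraph on at most four vertices.

### 1.1 Our results for power-law and square-integrable kernels

We begin with a concrete family. Let $\|x-y\|$ be the sup-distance on the torus $\mathbb R^m/\mathbb Z^m$. For $0<\alpha<m$, put
$$W_\alpha(x,y)=(1-\alpha/m)\,(2\|x-y\|)^{-\alpha},$$
so that $\int W_\alpha(x,y)\,dy=1$. Give $n$ vertices independent uniform positions $\sigma_v$, and form $G^\star$ by joining $u,v$ with probability $\min\{dW_\alpha(\sigma_u,\sigma_v)/n,\,1\}$. Only the graph is observed.

**Theorem 1.1** (Special case of the results in Section 2.2). *For every $0<\alpha<m$, the weak recovery threshold satisfies $d_*\ge m/\alpha>1$.*

1. *If $\alpha<2m/3$, then $d_*<\infty$. For $d<d_*$, the graphs $G^\star$ and $G(n,d/n)$ are mutually contiguous. For $d>d_*$, detection is possible along a subsequence.*
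2. *If $\alpha\ge 2m/3$, then counting triangles achieves detection at every $d>0$.*

The second part is a counterexample to the equivalence, and the first shows that its exponent is optimal. Without translation invariance, the critical integrability is $L^2$. The terms in the next statement are defined in Section 2.1.

**Theorem 1.2.** *The equivalence holds for every regular kernel in $L^2$. Conversely, let $D>1$, and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(t)=o(t^2)$. There is a strictly positive regular kernel with $\iint\Psi(W)<\infty$ and $d_*\ge D$ for which detection is possible at every $d>0$.*

### 1.2 Proof techniques

That the three obstructions allow detection is the easier direction. The main work is to show that there are no others.

As in [MSS24], we bound a second moment restricted to pairs of nearly independent labelings. For unbounded kernels this restriction is too weak. To see why, take a set of labels of measure $\varepsilon$ on which $W\approx a/\varepsilon$. Aligning two labelings on it costs about $n\varepsilon\log(1/\varepsilon)$ in entropy and gains about $nda^2/2$. When $\varepsilon$ is tiny this is profitable, and it barely moves the overlap. Moreover, if $W\notin L^2$, the contribution of the non-edges has unbounded variance.

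We approximate $W$ from below by a block model and mark the edges it does not account for. In each labeling separately, we require the marked edges to form a forest. The union of two forests can have many cycles, and a second, finer approximation controls these. The second moment then becomes a finite-dimensional quadratic weight integrated against a measure with a convergent cluster expansion. In that expansion, the constant degree and the weak $L^{3/2}$ bound make the trees small, while the triangle and four-cycle densities control the cycles.

### 1.3 Further related work

**Block models and kernels.** Before [MSS24], contiguity was known for two communities [MNS15], under a second moment condition [BMNN16], and for disassortative models [CKPZ18, CEJKK18]. Our overlap restriction comes from [MSS24], which builds on the last two papers. The kernel model and its approximation from below are due to Bollobás, Janson and Riordan [BJR07]. Bollobás and Riordan [BR11] asked when different kernels give indistinguishable graphs. Eldan, Mikulincer and Pieters [EMP22] studied recovery for kernels on the sphere.

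**Geometry and detection–recovery gaps.** Triangles are a standard test for geometry [BDER16]; see [LMSY22] for sparse graphs in growing dimension. Detection without recovery occurs in spatial models with a short connection range [ABS21], and gaps also appear when the number of communities grows (see the discussion in [Li26]). In those settings the kernel changes with $n$. Ours is fixed, and the graph has the same local limit as $G(n,d/n)$. We know of no earlier contiguity theorem that reaches the recovery threshold for unbounded kernels.

**Methods.** Verzelen and Arias-Castro [VA15] conditioned on a forest in a second moment bound for a planted subgraph. The tree identity we use is Penrose's [Pen67], in the minimum spanning tree form of [PY17]. Wee and Mao [WM25] applied cluster expansions to planted matchings. Section 5 combines held-out data, as in [DHSS25], with the Kesten–Stigum estimator [KS66] applied to a few revealed labels, as in [KMS16].

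## 2 Main results in the general case

### 2.1 Regular kernels

Let $\Omega$ be a compact metric space with a Borel probability measure $\pi$, and write $\varpi=\pi\otimes\pi$.

**Definition 2.1** (*The model*). A *regular kernel* is a symmetric lower semicontinuous function $W:\Omega^2\to[0,\infty]$ with $\int W(x,y)\,\pi(dy)=1$ for every $x$. To sample $G^\star\sim\mathcal G(n,d,W)$ on $V=[n]$, draw independent labels $\sigma_v\sim\pi$. Then join each pair independently with probability $\min\{dW(\sigma_u,\sigma_v)/n,1\}$. We write $\mathbb P$ for this law and $\mathbb Q$ for the law of $G(n,d/n)$.

Finite $\Omega$ gives the block models with constant expected degree. Let $T$ be the integral operator of $W$, and let $\lambda$ be its norm on the mean-zero functions in $L^2(\pi)$.

**Definition 2.2** (*Weak recovery*). Weak recovery is possible at $d$ if there are a Borel set $U\subseteq\Omega$ and possibly randomized estimators $S=S(G^\star)\subseteq V$ such that
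$$\limsup_{n\to\infty}\ \mathbb E\Big|\frac1n\sum_{v\in S}\big(\mathbf 1_U(\sigma_v)-\pi(U)\big)\Big|>0 .$$
The infimum of such $d$ is $d_*=d_*(W)$.

For block models with positive rates, this agrees with the definition in [MSS24], by Theorem 2.10 there. We check in Section 3.1 that weak recovery is possible at every $d>d_*$.

**Definition 2.3** (*Detection*). Detection is possible if there are events $\mathcal A_n$, determined by the graph, with $\mathbb Q(\mathcal A_n)\to0$ and $\mathbb P(\mathcal A_n)\to1$. We say that *the equivalence holds for $W$* if, for every $d\ne d_*$, weak recovery is possible exactly when detection is possible along a subsequence.

We call $G^\star$ *contiguous to* $G(n,d/n)$ if $\mathbb Q(\mathcal A_n)\to0$ implies $\mathbb P(\mathcal A_n)\to0$. This excludes detection along every subsequence.

For $\ell\ge3$, the cycle density of a kernel $A$ is
$$t_\ell(A)=\int A(x_1,x_2)A(x_2,x_3)\cdots A(x_\ell,x_1)\,d\pi^{\otimes\ell}.$$

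**Definition 2.4.** A regular kernel is *tame* if
$$\sup_{t>0}\,t^{3/2}\,\varpi(W>t)<\infty,\qquad t_3(W)<\infty,\qquad t_4(W)<\infty. \tag{2.1}$$

### 2.2 Main results for regular kernels

**Theorem 2.5.** *The equivalence holds for a regular kernel $W$ if and only if $W$ is tame. More precisely:*

1. *If $W$ is tame, then $d_*\le\lambda^{-2}$, and $G^\star$ is contiguous to $G(n,d/n)$ for every $d<d_*$.*
2. *If $t_3(W)=\infty$ or $t_4(W)=\infty$, the corresponding cycle count achieves detection at every $d>0$. If the first condition in (2.1) fails, the edge count does so along a subsequence.*
3. *For every regular $W$ and every $d>d_*$, detection is possible along a subsequence.*

The gap created by part 2 is never empty, by the case $b=1$ of the following bound.

**Proposition 2.6.** *If $W$ is regular and $W\ge1-b$ for some $b\in(0,1]$, then $d_*\ge1/b$.*

The description of the likelihood ratio in [MSS24] also extends, under a slightly stronger tail condition. Put
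$$L(G)=\frac{\mathbb P(G^\star=G)}{\mathbb Q(G)},\qquad a_\ell=t_\ell(W)-1.$$

**Theorem 2.7.** *Suppose that $W$ is tame, that $t^{3/2}\varpi(W>t)\to0$ as $t\to\infty$, and that $d<d_*$. Under $\mathbb Q$,*
$$L\ \xrightarrow{\ d\ }\ L_\infty=\prod_{\ell\ge3}(1+a_\ell)^{N_\ell}\,e^{-a_\ell d^\ell/(2\ell)},$$
*where the $N_\ell$ are independent Poisson variables of mean $d^\ell/(2\ell)$. If moreover $W>0$, the two graphs are mutually contiguous.*

We make no claim about contiguity at $d=d_*$, or about kernels that are not regular.

## 3 Proofs

This section proves the theorems from Propositions 3.3 and 3.4, which are established in Sections 4 and 5. Proposition 2.6 is proved in Appendix A.

**Notations.** Set $p=d/n$, $r=p/(1-p)$, $h=W-1$ and $W_n=\min\{W,n/d\}$. The *row sums* of a kernel are its integrals in one variable. We identify a kernel with its operator. If a symmetric kernel has absolute row sums at most $\kappa$, its operator norm is at most $\kappa$. If it is also nonnegative, then
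$$t_\ell\le\kappa^{\ell-4}\,t_4\qquad(\ell\ge4). \tag{3.1}$$
For kernels $A,B$ on $\Omega$, the kernel $A\otimes B$ on $\Omega^2$ is $((x,x'),(y,y'))\mapsto A(x,y)B(x',y')$. Constants $C$ depend only on $d$. Constants $C'$ may depend on all fixed data, but not on $n$. Both may change from line to line, and $n$ is always large.

### 3.1 Preliminaries

**Lemma 3.1.** *There are symmetric step functions $0\le A_j\uparrow W$, on nested finite partitions, such that*
$$\delta_j:=\sup_x\int(W-A_j)(x,y)\,\pi(dy)\to0.$$

*Proof.* Take nested finite Borel partitions with mesh tending to zero. On each product of cells, let $A_j$ be the minimum of $j$ and the infimum of $W$. By lower semicontinuity, $W$ is an increasing limit of continuous functions $V_i\ge0$. Their row sums are continuous and increase to $1$, uniformly by Dini's theorem. For fixed $i$, uniform continuity gives $A_j\ge V_i-o(1)$ uniformly as $j\to\infty$. ∎

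We discard cells of measure zero. The lemma shows that the rows of $W$ are uniformly integrable and that $T$ is compact. An eigenfunction $\phi$ with eigenvalue $\mu\ne0$ is bounded. Indeed, $\phi=(\mu-(W-A_j))^{-1}A_j\phi$, and the Neumann series converges in $L^\infty$ once $\delta_j<|\mu|$.

**Fact 3.2.** *Let $W$ be regular.*

1. *Changing $d$ by $O(1/n)$ changes the law of $(\sigma,G^\star)$ by $o(1)$ in total variation.*
2. *A statistic that changes by at most $1$ when an edge is added or removed has variance $O(n)$ under $\mathbb P$ and under $\mathbb Q$.*
3. *The labeled ball of fixed radius around a vertex converges in total variation to that of a $\mathrm{Poisson}(d)$ Galton–Watson tree. Its root label has law $\pi$, and labels pass along edges by the transition kernel $W(x,y)\pi(dy)$.*
4. *For a symmetric step kernel $A\ge0$, the numbers of $\ell$-cycles in $\mathcal G(n,d,A)$ converge jointly to independent Poisson variables of mean $d^\ell t_\ell(A)/(2\ell)$. The same holds for tame $W$.*

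*Proof.* (1) Condition on the labels. A pair with edge probability $q\le1/2$ contributes $O(q/n^2)$ to the squared Hellinger distance, and any other pair contributes $O(1/n)$. The expected total is $O(1/n+n\,\varpi(W>n/2d))=o(1)$.

(2) Apply the Efron–Stein inequality to the labels and to independent uniform variables on the pairs. Degrees have bounded second moments.

(3) For each finite rooted tree, the density of the labeled ball converges almost everywhere to the Galton–Watson density. Scheffé's lemma applies.

(4) The first statement is [BJR07, Section 17]. For the second, couple $\mathcal G(n,d,A_j)\subseteq G^\star$. The expected number of additional $\ell$-cycles is at most $d^\ell(t_\ell(W)-t_\ell(A_j))$, which tends to zero with $j$. ∎

If $d_1<d$ and $n=\lceil dn_1/d_1\rceil$, the first $n_1$ vertices of $\mathcal G(n,d,W)$ span $\mathcal G(n_1,d_1+O(1/n),W)$. By Fact 3.2(1), weak recovery at $d_1$ therefore implies weak recovery at $d$.

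Expanding the square in Definition 2.2 shows that weak recovery is impossible whenever
$$\mathbb E\,\big|\mathbb E[f(\sigma_1)f(\sigma_2)\mid G^\star]\big|\to0\quad\text{for every bounded mean-zero }f. \tag{3.2}$$

### 3.2 The truncated second moment

Let $W$ be tame, and fix a small $\delta>0$. By Lemma 3.1 and dominated convergence, choose $A$ among the $A_j$ so that the row sums, triangle density and four-cycle density of $W-A$ are all at most $\delta$. Put $K=\max\{1,\sup A\}$. Then choose a later term $A'\ge A$ such that $W-A'$ has row sums at most $\delta/K$. Define
$$B=W_n-A,\qquad B'=W_n-A',\qquad\text{so that }0\le B'\le B.$$

Given $(\sigma,G^\star)$, mark each edge independently with probability $B/W_n$, and let $F$ be the set of marked edges. Given $\sigma$, a pair lies in $F$ with probability $pB$. By (3.1),
$$\mathbb P(F\text{ contains a cycle})\le\sum_{\ell\ge3}d^\ell t_\ell(B)\le C\delta. \tag{3.3}$$

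Let $\mathcal H\subset L^2(\varpi)$ be the finite-dimensional space of mean-zero functions that are constant on products of cells of $A'$. For two labelings $\sigma,\sigma'$, write $z_v=(\sigma_v,\sigma'_v)$, and define their normalized overlap $X\in\mathcal H$ by
$$\langle X,\psi\rangle=n^{-1/2}\sum_v\psi(z_v),\qquad\psi\in\mathcal H.$$

Draw $(\sigma,F)$ and $(\sigma',F')$ independently from the posterior given $G^\star=G$. Let $w(G)$ be the probability that $F$ and $F'$ are both forests and $\|X\|\le\varepsilon\sqrt n$. Set
$$Z(G)=L(G)^2\,w(G),$$
with $Z=0$ where $L=0$.

**Proposition 3.3.** *Let $W$ be tame and $d>0$. For every sufficiently small $\delta$, and then every sufficiently small $\varepsilon$, the following hold.*

1. *$\mathbb E_{\mathbb Q}Z\le C'e^{C\varepsilon^2n}$.*
2. *If $d\lambda^2<1$, then $\mathbb E_{\mathbb Q}Z\le C'$.*
3. *If $d\lambda^2<1$ and $t^{3/2}\varpi(W>t)\to0$, then*
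$$\limsup_n\mathbb E_{\mathbb Q}Z\le\Lambda:=\exp\sum_{\ell\ge3}\frac{d^\ell a_\ell^2}{2\ell}.$$

Here $\Lambda<\infty$, because $a_\ell=t_\ell(h)$ and $|a_\ell|\le\lambda^{\ell-4}a_4$ for $\ell\ge4$.

**Proposition 3.4.** *Let $W$ be regular, and suppose $d>d_*$ or $d\lambda^2>1$. Then there are $\gamma>0$ and events $\mathcal A_n$ such that, along a subsequence, $\mathbb Q(\mathcal A_n)\le e^{-\gamma n}$ and $\mathbb P(\mathcal A_n)\to1$.*

### 3.3 Proof of Theorems 2.5 and 2.7

*Proof of Theorem 2.5.* Part 3 follows from Proposition 3.4.

For part 1, suppose that weak recovery is impossible at $d$. Under $\mathbb P$, we may take the first posterior sample to be the truth. For a cell $U'$, the set $\{v:\sigma'_v\in U'\}$ is then a randomized estimator, of size $(\pi(U')+o(1))n$ in probability. So the fraction of $v$ with $z_v\in U\times U'$ tends to $\pi(U)\pi(U')$, and $\|X\|/\sqrt n\to0$ in probability. With (3.3), this gives
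$$\mathbb E_{\mathbb Q}\big|L-\sqrt Z\big|=\mathbb E_{\mathbb P}\big[1-\sqrt w\,\big]\le\mathbb E_{\mathbb P}[1-w]\le C\delta+o(1). \tag{3.4}$$
By Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\le C\delta+o(1)+\big(\mathbb Q(\mathcal A)\,\mathbb E_{\mathbb Q}Z\big)^{1/2}. \tag{3.5}$$

For small $\delta$ and $\varepsilon$, Proposition 3.3(1) and (3.5) exclude the events of Proposition 3.4. Hence $d\lambda^2\le1$, which proves $d_*\le\lambda^{-2}$. If $d<d_*$, we therefore have $d\lambda^2<1$. Proposition 3.3(2) and (3.5) then show that $\mathbb Q(\mathcal A_n)\to0$ implies $\limsup\mathbb P(\mathcal A_n)\le C\delta$. Let $\delta\to0$.

For part 2, suppose first that $t_\ell(W)=\infty$. The graph $G^\star$ contains $\mathcal G(n,d,A_j)$, and $t_\ell(A_j)\uparrow\infty$. By Fact 3.2(4), the number of $\ell$-cycles tends to infinity in probability under $\mathbb P$ and is tight under $\mathbb Q$.

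Next, let $e_n(x)=\int(W-W_n)(x,y)\,\pi(dy)$. Then
$$\int e_n\,d\pi=\int_{n/d}^\infty\varpi(W>t)\,dt\ \ge\ \frac nd\,\varpi(W>2n/d). \tag{3.6}$$
The mean edge counts of the two models differ by $\frac{d(n-1)}2\int e_n$. If the first condition in (2.1) fails, this is much larger than $\sqrt n$ along a subsequence. Fact 3.2(2) and Chebyshev's inequality give detection.

The first assertion of the theorem follows from the three parts and Proposition 2.6. ∎

*Proof of Theorem 2.7.* Let $L_R$ be the product defining $L_\infty$, restricted to $\ell\le R$. It is a mean-one martingale with $\mathbb EL_R^2\uparrow\Lambda$. Let $Y$ be $\min\{L_R,M\}$, evaluated at the cycle counts of the observed graph. By (3.4),
$$\mathbb E_{\mathbb Q}\big(\sqrt Z-Y\big)^2\le\mathbb E_{\mathbb Q}Z-2\,\mathbb E_{\mathbb P}Y+\mathbb E_{\mathbb Q}Y^2+CM\delta+o(1).$$
By Proposition 3.3(3) and Fact 3.2(4), the upper limit of the right side is at most
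$$\Lambda-2\,\mathbb E[L_R\min\{L_R,M\}]+\mathbb E\min\{L_R,M\}^2+CM\delta.$$
This is arbitrarily small if we choose $R$, then $M$, then $\delta$. Together with (3.4), it proves the convergence.

If $W>0$, then every $a_\ell>-1$, so $L_\infty>0$ almost surely [Jan95, Theorem 1]. Le Cam's first lemma gives mutual contiguity. ∎

### 3.4 Proof of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* The kernel $W_\alpha$ is regular and at least $1-\alpha/m$. Proposition 2.6 gives $d_*\ge m/\alpha$.

If $\alpha<2m/3$, then $g=W_\alpha(0,\cdot)\in L^{3/2}$, which gives the tail condition of Theorem 2.7. Young's convolution inequality gives $t_3\le\|g\|_{3/2}^3$ and $t_4\le\|g\|_{4/3}^4$. Since $\lambda>0$, part 1 follows from Theorems 2.5 and 2.7.

For each small dyadic $s$, the region $\|x\|,\|y\|\in(s,2s]$ contributes at least a constant times $s^{2m-3\alpha}$ to $t_3=\iint g(x)g(y)g(x-y)$. So $t_3=\infty$ when $\alpha\ge2m/3$, which gives part 2. ∎

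*Proof of Theorem 1.2.* A regular kernel in $L^2$ is tame, since $t_\ell(W)\le\|W\|_2^\ell$.

For the example, let $\Omega=\mathbb N\cup\{\infty\}$ be the one-point compactification. Choose masses $0<\pi_j\le4^{-j}$ with $\pi_j^2\,\Psi(2+1/\pi_j)\le2^{-j}$, and put the remaining mass at $\infty$. Set $b_j=j^{-1/3}/(2D)$, $b_\infty=0$ and $\bar b=\int b\,d\pi$. Define
$$W(i,j)=\frac{(1-b_i)(1-b_j)}{1-\bar b}+\frac{b_i}{\pi_i}\,\mathbf 1\{i=j\}.$$
Every row sum is $1$. The first term is continuous, and the second is nonnegative and supported on isolated points. Thus $W$ is regular.

We have $\iint\Psi(W)\le\Psi(2)+1$. Also $W\ge1-1/D$, so $d_*\ge D$. Finally $t_3(W)\ge\sum_jb_j^3=\infty$, and Theorem 2.5(2) applies. ∎

## 4 The second moment below the recovery threshold

This section proves Proposition 3.3. In a product over pairs $uv$, every kernel is evaluated at $(z_u,z_v)$.

### 4.1 Separating a finite-dimensional weight

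The posterior of $(\sigma,F)$ given $G$, multiplied by $L(G)$, has density
$$\prod_{F}B\ \prod_{G\setminus F}A\ \prod_{G^c}\frac{1-pW_n}{1-p}$$
with respect to $\pi^{\otimes n}$. Take two copies and average over $G\sim\mathbb Q$. A pair then has weight $pB\otimes B$ if it is in $F\cap F'$, weight $pB\otimes A$ if it is only in $F$, and weight $pA\otimes B$ if it is only in $F'$. Every other pair has weight $pA\otimes A+(1-pW_n)^{\otimes2}/(1-p)$.

In the two mixed weights, write $B=B'+(A'-A)$. We drop the forest constraints on the pairs that receive $A'-A$. This gives an upper bound, since all weights are nonnegative. The resulting weights are
$$v_1=pB'\otimes A,\qquad v_2=pA\otimes B',\qquad v_3=pB\otimes B,\qquad v_0=pA^{(2)}+\frac{(1-pW_n)^{\otimes2}}{1-p},$$
where $A^{(2)}=A\otimes A'+A'\otimes A-A\otimes A$. They satisfy
$$v_0+v_1+v_2+v_3=1+r\,(W_n-1)^{\otimes2}. \tag{4.1}$$
Call disjoint sets of pairs $E_1,E_2,E_3$ *admissible* if $E_1\cup E_3$ and $E_2\cup E_3$ are forests. Write $E$ for their union.

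Consider the step kernel $g=A^{(2)}-A\otimes1-1\otimes A+1$. We have
$$h\otimes h-g=(W-A')\otimes A+A\otimes(W-A')+(W-A)^{\otimes2}-(W-A)\otimes1-1\otimes(W-A),$$
whose absolute row sums are at most $5\delta$. Since $h\otimes h$ has zero row sums, those of $g$ are at most $5\delta$ in absolute value. Let $k$ be $g$ centered in both variables. Then $k$ acts on $\mathcal H$, has zero row sums, and satisfies
$$|k-g|\le15\delta,\qquad\|k\|_{\rm op}\le\lambda^2+5\delta.$$

Define
$$f_0=\frac{v_0}{1+rk}-1,\qquad f_i=\frac{v_i}{1+rk}\quad(i=1,2,3),\qquad f=f_0+f_1+f_2+f_3,$$
and the nonnegative measure
$$\nu(dz)=\varpi^{\otimes n}(dz)\sum_{\text{admissible}}\ \prod_{i=1}^3\prod_{E_i}f_i\ \prod_{E^c}(1+f_0).$$
We have shown that
$$\mathbb E_{\mathbb Q}Z\le\int_{\|X\|\le\varepsilon\sqrt n}\ \prod_{u<v}(1+rk)\ d\nu. \tag{4.2}$$
Since $\sum_{u,v}k(z_u,z_v)=n\langle X,kX\rangle$, $rn=d+O(1/n)$ and $\|X\|^2=O(n)$,
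$$\prod_{u<v}(1+rk)\le C'\exp\Big(\frac d2(\lambda^2+5\delta)\|X\|^2\Big). \tag{4.3}$$

We next bound the $f_i$. Since $W_n=A+B$ and $0\le pW_n\le1$,
$$1+pg-r(B\otimes1+1\otimes B)-\frac{C'}{n^2}\ \le\ v_0\ \le\ 1+pg+\frac{C'}{n^2}.$$
Put $\beta=1+(B+KB')/\delta$, whose row sums are at most $3$. Then
$$-1\le f_0\le\frac{C\delta}n,\qquad|f_0|,\,f_3\le\frac{C\delta}n\,\beta\otimes\beta,\qquad f_1\le\frac{C\delta}n\,\beta\otimes1,\qquad f_2\le\frac{C\delta}n\,1\otimes\beta. \tag{4.4}$$
Also $\beta\le C'(1+W)$, so tameness and (3.1) give
$$t_\ell(\beta)\le C'3^\ell\qquad(\ell\ge3). \tag{4.5}$$

Finally, (4.1) gives $f=r((W_n-1)^{\otimes2}-k)-rkf$. The row sum of $f$ at $z=(x,x')$ is therefore
$$\bar f(z)=r\,e_n(x)e_n(x')-r\int k(z,y)f(z,y)\,\varpi(dy). \tag{4.6}$$
The last term is $O(n^{-2})$ uniformly. By (3.6) and tameness, $\int e_n=O(n^{-1/2})$. Hence
$$\int|\bar f|\,d\varpi\le C'n^{-2}. \tag{4.7}$$

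### 4.2 The cluster expansion

**Lemma 4.1.** *For small $\delta$, uniformly over $\theta\in\mathcal H$ with $\|\theta\|_\infty\le1$,*
$$\Xi(\theta):=\int\prod_v\big(1+\theta(z_v)\big)\,d\nu\le C'\exp\big(C\delta n\|\theta\|^2\big).$$

*Proof.* Expand the product of the factors $1+f_0$. This expresses $\Xi(\theta)$ as a sum over simple graphs whose edges have types $0,1,2,3$, with the nonzero types admissible. An edge of type $i$ has weight $f_i$, and each vertex is integrated against the probability measure $(1+\theta)\varpi$.

Both admissibility and the integral factor over connected components. Let $c_j$ be the total weight of the connected typed graphs on $[j]$, so that $c_1=1$. We claim that
$$|c_j|\le j^j\,(C\delta/n)^{j-1}\big(\|\theta\|^2+C'/n\big)\qquad(2\le j\le n). \tag{4.8}$$

Fix admissible $E_1,E_2,E_3$ on $[j]$, and order the pairs. Given a set $E_0$ of type-$0$ edges with $E\cup E_0$ connected, scan $E_0$ in order. Keep an edge if its endpoints are not yet connected by $E$ and the edges already kept. Call the resulting set $T_0$.

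The sets $E_0$ producing a given $T_0$ are exactly those with $T_0\subseteq E_0\subseteq T_0\cup R$. Here $R$ consists of the pairs outside $E\cup T_0$ whose endpoints are connected by $E$ and earlier edges of $T_0$. Summing over these $E_0$ gives
$$c_j=\sum_{E_1,E_2,E_3,T_0}\int\prod_{i=1}^3\prod_{E_i}f_i\ \prod_{T_0}f_0\ \prod_R(1+f_0)\ \prod_v(1+\theta(z_v))\,d\varpi^{\otimes j}. \tag{4.9}$$
By (4.4) and $j\le n$,
$$0\le\prod_R(1+f_0)\le e^{C\delta j},\qquad\Big|\prod_R(1+f_0)-1\Big|\le e^{C\delta j}\sum_R|f_0|. \tag{4.10}$$
We divide (4.9) into three parts.

*Terms where $E\cup T_0$ has $j-1+i$ edges, with $i\ge1$.* The set $T_0$ forms a tree on the components of $E$. Hence $E_1\cup E_3\cup T_0$ and $E_2\cup E_3\cup T_0$ are both forests. After applying (4.4), these are precisely the edges carrying a factor $\beta$ in the first and second coordinates, respectively. Each coordinate therefore integrates to at most $3^j$.

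There are at most $j^{j-2}j^{2i}/i!$ underlying connected graphs, each with at most $4^{j-1+i}$ typings. These terms total at most
$$j^{j-2}(C\delta/n)^{j-1}\sum_{i\ge1}\frac{(C\delta j^2/n)^i}{i!}\le j^j\,(C\delta/n)^{j-1}\,\frac{C'}n.$$

*The error from replacing $\prod_R(1+f_0)$ by $1$ when $E\cup T_0$ is a tree.* By (4.10), this is bounded by a sum over typed trees with one extra edge. By (4.5), the product of $\beta$ over the edges of a connected unicyclic graph on $[j]$ integrates to at most $C'3^j$. The total is at most $C'j^j(C\delta/n)^j$.

*The remaining tree terms.* Every typing of a tree is admissible. Summing over types, a tree $\tau$ contributes
$$I_\tau=\int\prod_\tau f\ \prod_v(1+\theta_v)\,d\varpi^{\otimes j},\qquad\theta_v=\theta(z_v).$$
Let $\kappa=C\delta/n$ bound the absolute row sums of $f$. Choose two leaves $a,b$, and write
$$(1+\theta_a)(1+\theta_b)=\theta_a\theta_b+(1+\theta_b)+\theta_a.$$

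In the second and third terms, one leaf integrates to $\bar f$ at its neighbor. Each of these terms is thus at most $2^j\kappa^{j-2}\int|\bar f|$. In the first term, take absolute values and integrate out the vertices off the path from $a$ to $b$. The operator norm bound along that path gives $2^j\kappa^{j-1}\|\theta\|^2$. Now (4.7) and Cayley's formula prove (4.8).

Set $b_j=n^jc_j/j!$. By (4.8),
$$|b_j|\le(C\delta)^{j-1}\big(n\|\theta\|^2+C'\big). \tag{4.11}$$
The exponential formula gives the exact identity
$$\Xi(\theta)=\frac{n!}{n^n}\oint\zeta^{-n}\exp\Big(n\zeta+\sum_{j=2}^nb_j\zeta^j\Big), \tag{4.12}$$
where $\oint$ denotes the average over $|\zeta|=1$. By Stirling's formula, $\frac{n!}{n^n}\oint|e^{n\zeta}|\to1$. Thus $\Xi(\theta)\le C\exp\sum_j|b_j|$, and the lemma follows. ∎

*Proof of Proposition 3.3(1) and (2).* Taking $\theta=0$ bounds the total mass of $\nu$. With (4.2) and (4.3), this proves part 1.

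Let $\psi\in\mathcal H$ be a unit vector, and write $e^{t\psi}=M(1+\theta)$ with $M=\int e^{t\psi}d\varpi$. Since $\mathcal H$ is finite-dimensional, there is $t_0>0$ such that, for all such $\psi$ and $0\le t\le t_0$,
$$M\le e^{(1+\delta)t^2/2},\qquad\|\theta\|\le2t,\qquad\|\theta\|_\infty\le1.$$
Lemma 4.1 then gives
$$\int e^{t\sqrt n\langle X,\psi\rangle}\,d\nu\le C'e^{(1+C\delta)nt^2/2}.$$
Apply Markov's inequality on a finite net of unit vectors for which $\|X\|\le(1+\delta)\max_\psi\langle X,\psi\rangle$. This yields
$$\nu(\|X\|\ge x)\le C'\exp\Big(-\frac{x^2}{2(1+C\delta)}\Big),\qquad0\le x\le t_0\sqrt n. \tag{4.13}$$
Choose $\delta$ with $d(\lambda^2+5\delta)(1+C\delta)<1$, and take $\varepsilon\le t_0$. Part 2 follows from (4.2), (4.3) and (4.13). ∎

### 4.3 The limiting constant

*Proof of Proposition 3.3(3).* We now have $\int e_n=o(n^{-1/2})$. Put $k_*=h\otimes h-k$. This kernel has zero row sums, and absolute row sums at most $20\delta$. Each $nf_i$ converges almost everywhere, dominated by $C'(1+W)^{\otimes2}$, and $nf\to dk_*$.

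Fix $\xi\in\mathcal H$ and write $e^{\xi/\sqrt n}=M(1+\theta)$ as before. Then $\sqrt n\,\theta\to\xi$ and $M^n\to e^{\|\xi\|^2/2}$. For fixed $j$, we find the limit of $n^jc_j$, one connected graph at a time.

*Graphs with more than $j$ edges contribute zero.* Fix a typing, and define $T_0$ as above. If $|E\cup T_0|>j$, the integral is $O(n^{-j-1})$, by the forest bound and $|f_0|\le1$. Otherwise, extend $E\cup T_0$ to a spanning unicyclic subgraph. The remaining edges have type $0$, and $f_0\to0$ almost everywhere. Dominated convergence applies.

*Unicyclic graphs.* Dominated convergence gives a limit independent of $\xi$. If there is a leaf, the type of its edge is unrestricted, so the limit vanishes because $k_*$ has zero row sums. For a cycle, the limit is at most $d^jt_j(k_*)$. Indeed, inadmissible typings have no edge of type $0$, so they have nonnegative weight.

*Trees.* For $j=2$, (4.6) gives the limit $d\langle\xi,k_*\xi\rangle-d^2\iint kk_*$. For $j\ge3$, integrate out all leaves. After multiplication by $n$, each leaf gives
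$$nr\,e_n\otimes e_n+O(1/n)+n\int f(\cdot,y)\,\theta(y)\,\varpi(dy).$$
The first term is bounded and has integral $o(1/n)$. The last is $O(n^{-1/2})$ uniformly. Hence only trees with exactly two leaves survive, and each such path contributes $d^{j-1}\langle\xi,k_*^{j-1}\xi\rangle$, where the power is an operator power.

There are $j!/2$ paths on $[j]$, and $(j-1)!/2$ cycles when $j\ge3$. The bound (4.11) allows us to sum the limits, and the integral (4.12) concentrates at $\zeta=1$. We obtain
$$\int e^{\langle\xi,X\rangle}d\nu\to\exp\Big(u+\tfrac12\langle\xi,(1-dk_*)^{-1}\xi\rangle\Big),$$
where $u$ does not depend on $\xi$ and
$$u\le-\frac{d^2}2\iint kk_*+\sum_{\ell\ge3}\frac{d^\ell}{2\ell}\,t_\ell(k_*).$$
So the image of $\nu$ under $X$ converges weakly to $e^u$ times a Gaussian law.

Uniformly for bounded $X$,
$$\log\prod_{u<v}(1+rk)=\frac d2\langle X,kX\rangle-\frac d2\operatorname{tr}k-\frac{d^2}4\iint k^2+o(1).$$
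The tails are controlled by (4.3) and (4.13). The right side of (4.2) therefore converges to
$$\exp\Big(u-\frac d2\operatorname{tr}k-\frac{d^2}4\iint k^2\Big)\,\det\big(1-dk(1-dk_*)^{-1}\big)^{-1/2}.$$

For small $\delta$ we have $d(\|k\|_{\rm op}+\|k_*\|_{\rm op})<1$, and $k$ has finite rank. Thus
$$-\frac12\log\det\big(1-dk(1-dk_*)^{-1}\big)=\sum_{\ell\ge1}\frac{d^\ell}{2\ell}\operatorname{tr}\big((k+k_*)^\ell-k_*^\ell\big),$$
as one checks by replacing $k$ with $sk$ and differentiating in $s\in[0,1]$. The terms $\ell=1,2$ cancel the terms in $\operatorname{tr}k$, $\iint k^2$ and $\iint kk_*$. For $\ell\ge3$, the trace equals $t_\ell(h\otimes h)-t_\ell(k_*)=a_\ell^2-t_\ell(k_*)$. The limit is thus at most $\Lambda$. ∎

## 5 Detection above the recovery threshold

This section proves Proposition 3.4 and does not use tameness. For $S\subseteq V$, define
$$\Delta(S)=\int\Big|\frac1n\sum_{u\in S}h(x,\sigma_u)\Big|\,\pi(dx)\ \in[0,2].$$
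A set with $\Delta(S)$ bounded below has unusually few neighbors among fresh vertices. This gives a test even when $S$ is only known to belong to an exponentially long list.

**Lemma 5.1.** *Let $d_1<d$ and $c>0$. There is $\gamma_0>0$ with the following property. Suppose that, for infinitely many $n_1$, a family $\mathcal S$ of at most $e^{\gamma_0n_1}$ sets can be computed from $\mathcal G(n_1,d_1,W)$ with $\mathbb E\max_{S\in\mathcal S}\Delta(S)\ge c$. Then the conclusion of Proposition 3.4 holds at $d$.*

*Proof.* Take $n=\lceil dn_1/d_1\rceil$, and compute $\mathcal S$ from the first $n_1$ vertices. Call the other vertices fresh. By Fact 3.2(1), with probability at least $c/5$ some $S\in\mathcal S$ has $\Delta(S)\ge c/2$, where $\Delta$ is normalized by $n_1$.

Condition on the labels and the graph on the first $n_1$ vertices, and fix such an $S$. Put
$$y(x)=p\sum_{u\in S}W(x,\sigma_u),\qquad\bar y=\int y\,d\pi=p|S|\le d.$$
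Independently, each fresh vertex has no neighbor in $S$ with probability $\int e^{-y}d\pi+o(1)$. Indeed, the error is at most $d\sup_{x'}\int W(x,x')\min\{1,pW(x,x')\}\,\pi(dx)$, which vanishes by uniform integrability of the rows. By convexity,
$$\int e^{-y}d\pi-e^{-\bar y}\ \ge\ \frac{e^{-d}}2\int(\bar y-y)_+^2\,d\pi\ \ge\ \frac{e^{-d}}8\big(pn_1\Delta(S)\big)^2\ \ge\ 3\eta$$
for a constant $\eta=\eta(d_1,d,c)>0$.

Let $\mathcal B$ be the event that, for some $S\in\mathcal S$, the fraction of fresh vertices with no neighbor in $S$ exceeds $e^{-p|S|}+\eta$. Then $\mathbb P(\mathcal B)\ge c/6$. Hoeffding's inequality gives
$$\mathbb Q(\mathcal B)\le e^{\gamma_0n_1-2\eta^2(n-n_1)},$$
which is exponentially small if $\gamma_0$ is small.

Let $\mathcal A_n$ consist of the graphs within $n^{2/3}$ edge changes of $\mathcal B$. Under $\mathbb P$, the distance to $\mathcal B$ has variance $O(n)$ and vanishes with probability at least $c/6$. Hence $\mathbb P(\mathcal A_n)\to1$. Counting the possible changes gives $\mathbb Q(\mathcal A_n)\le(Cn^3)^{n^{2/3}}\mathbb Q(\mathcal B)$, which is still exponentially small. ∎

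Weak recovery might seem to concern only functions annihilated by $T$, which $\Delta$ does not see. The next lemma excludes this.

**Lemma 5.2.** *If weak recovery is possible at $d$, there are estimators $S$ with $\limsup_n\mathbb E\Delta(S)>0$.*

*Proof.* Suppose instead that $\sup_S\mathbb E\Delta(S)\to0$. Rows of $W$ in the same cell $U$ of $A_j$ are within $2\delta_j$ in $L^1$. So, for $x\in U$,
$$\mathbb E\Big|\frac1n\sum_{u\in S}h(x,\sigma_u)\Big|\le2\delta_j+\frac{\mathbb E\Delta(S)}{\pi(U)}.$$
For almost every $x$, the left side therefore tends to zero uniformly in $S$. Call such $x$ good.

Fix good points $x_1,x_2,\dots$, possibly repeated, and put $\Pi_i=\prod_{l\le i}W(x_l,\sigma_l)$. We claim that, for each fixed $i$,
$$\mathbb E[\Pi_i\mid G^\star]\to1\quad\text{in }L^1. \tag{5.1}$$
By exchangeability, there are signs $s_u=s_u(G^\star)$ such that
$$\mathbb E\big|\mathbb E[\Pi_i-\Pi_{i-1}\mid G^\star]\big|=\mathbb E\Big[\Pi_{i-1}\cdot\frac1{n-i+1}\sum_{u\ge i}s_u\,h(x_i,\sigma_u)\Big].$$
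The average tends to zero in probability, since $x_i$ is good. The integrand is uniformly integrable, being dominated by an average of variables with one fixed integrable law. This proves (5.1).

Now add two vertices with good labels $x,x'$ such that $W(x,x')<\infty$, keeping $p$ unchanged. They are adjacent with probability $o(1)$. Compare this model with the reference law in which their neighborhoods $I,I'\subseteq V$ are independent $p$-random sets, independent of $G^\star$. Under the reference law, $I$ and $I'$ have tight sizes and are disjoint with high probability.

For disjoint $I,I'$ of fixed sizes, the likelihood ratio is
$$\mathbb E\Big[\rho\,\prod_{u\in I}W_n(x,\sigma_u)\prod_{u\in I'}W_n(x',\sigma_u)\ \Big|\ G^\star\Big],$$
where $\rho$ is the ratio of the non-edge factors. We have $\rho\le(1-p)^{-2n}\le C$. Also $\rho\to1$ in probability, by the law of large numbers and because the row sums are $1$. By (5.1), the likelihood ratio tends to $1$ in probability.

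Thus, for almost every $(x,x')$, the law of the enlarged graph is within $o(1)$ in total variation of a law that does not depend on $(x,x')$. Dominated convergence and Fact 3.2(1) give (3.2), a contradiction. ∎

*Proof of Proposition 3.4.* If $d>d_*$, choose $d_1\in(d_*,d)$. Apply Lemma 5.2 at $d_1$, fix the best value of the estimator's random seed, and apply Lemma 5.1 with a list of one set.

Suppose next that $d\lambda^2>1$, and choose $d_1<d$ with $d_1\lambda^2>1$. Take a nonzero mean-zero eigenfunction $T\phi=\mu\phi$ with $|\mu|=\lambda$ and $\|\phi\|_\infty\le1$. In $\mathcal G(n,d_1,W)$, give each of the first $\lfloor\varepsilon n\rfloor$ vertices a conditionally independent sign $s_u$ of mean $\phi(\sigma_u)$. Put $s_u=0$ elsewhere, and define
$$Y_v=\frac1{\varepsilon(d_1\mu)^R}\sum_{u:\ \mathrm{dist}(u,v)=R}s_u.$$

Consider the limiting tree of Fact 3.2(3) around a uniform vertex, with root label $\sigma$. There $\mathbb E[Y\mid\sigma]=\phi(\sigma)$. Grouping pairs of vertices by the depth of their last common ancestor gives
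$$\mathbb EY^2\le\varepsilon^{-1}(d_1\lambda^2)^{-R}+\sum_{i<R}(d_1\lambda^2)^{-i}\le C_0$$
for large $R=R(\varepsilon)$, with $C_0$ independent of $\varepsilon$. Since $\phi$ has mean zero,
$$\|\phi\|_2^2=\mathbb E[Y\phi(\sigma)]=\int_{\mathbb R}\mathbb E\big[\phi(\sigma)\mathbf 1\{Y>t\}\big]\,dt.$$
The integrand is at most $C_0/t^2$. It is therefore at least some $c_0>0$ at some $t$, with $c_0$ independent of $\varepsilon$.

For this $t$, let $S=\{v:Y_v>t\}$. Testing the definition of $\Delta$ against $\phi$ gives
$$\mathbb E\Delta(S)\ge\lambda\,\mathbb E\Big|\frac1n\sum_{u\in S}\phi(\sigma_u)\Big|\ge\lambda c_0-o(1).$$
Trying all sign vectors produces, from the graph alone, a list of at most $2^{\varepsilon n}$ sets that contains $S$. Apply Lemma 5.1 with $c=\lambda c_0/2$ and $\varepsilon\le\gamma_0$. ∎

## Appendix A. Proof of Proposition 2.6

If $W\ge1-b$, then $\widetilde W=(W-1+b)/b$ is regular. The graph $G^\star$ is the union of $\mathcal G(n,db+O(1/n),\widetilde W)$ and an independent Erdős–Rényi graph with edge probability $p(1-b)$. By Fact 3.2(1), it suffices to prove (3.2) for every regular kernel when $d<1$.

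By Fact 3.2(3), the components of vertices $1$ and $2$ then have tight sizes, and are disjoint trees with high probability. Fix two such trees, with total vertex set $I$ of size $j$. Given all labels and the graph on $V\setminus I$, the probability that these trees are the two components is
$$p^{j-2}\,\rho\,\prod W_n.$$
Here the product is over their edges, and the non-edge factor $\rho\le1$ tends to $e^{-dj}$ in probability.

Replacing this expression by $p^{j-2}e^{-dj}\prod W$ costs $o(n^{2-j})$ in $L^1$. After the replacement, $f(\sigma_1)f(\sigma_2)$ integrates to zero over the labels in $I$, because all row sums are $1$. Sum over the $O(n^{j-2})$ choices of trees for each $j\le J$. Letting $n\to\infty$ and then $J\to\infty$ proves (3.2). ∎
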